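# Composite semi-infinite optimization with nondifferentiable inner mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study semi-infinite problems in Banach spaces whose objective and constraints are convex functions of locally Lipschitz mappings. We extend the multiplier rule of Dentcheva and Ruszczyński to such problems by means of the Michel–Penot subdifferential. For a separable decision space, it suffices that the difference quotients of the inner constraint mapping, taken at the solution only, be relatively compact in each direction. Directional differentiability is therefore enough. The rule is of Fritz John type, and it is normal under a constraint qualification or calmness. For second order stochastic dominance constraints on a bounded interval, we replace compactness by uniform integrability of the difference quotients near the solution. The multiplier is then a utility function, for any Banach decision space and any distribution. Lipschitz continuity alone is insufficient for either result.

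**Keywords:** semi-infinite optimization, composite optimization, Lagrange multipliers, Michel–Penot subdifferential, stochastic dominance.

## 1. Introduction

Suppose that $\mathscr X$, $\mathscr Y$, $\mathscr Z$ are Banach spaces, $X_0\subset\mathscr X$ is convex, and $T$ is a compact Hausdorff space. This paper concerns the problem

$$\min\ \varphi(F(x))\tag{1}$$
$$\text{s.t. } G(H(x),t)\le 0\quad\text{for all } t\in T,\tag{2}$$
$$x\in X_0.\tag{3}$$

The functions $\varphi:\mathscr Z\to\mathbb R$ and $G:\mathscr Y\times T\to\mathbb R$ are continuous, and $\varphi$ and all $G(\cdot,t)$ are convex. Throughout, $F:\mathscr X\to\mathscr Z$ and $H:\mathscr X\to\mathscr Y$ are Lipschitz continuous near the feasible point $\hat x$ under consideration.

Dentcheva and Ruszczyński (2007, Theorem 4) treated continuously Fréchet differentiable $F$ and $H$, separable $\mathscr Y$, and uniformly Lipschitz $G(\cdot,t)$. Under a differential constraint qualification, they proved that a local minimum $\hat x$ admits a nonnegative measure $\hat\mu$ with

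$$0\in[F'(\hat x)]^*\partial\varphi(F(\hat x))+[H'(\hat x)]^*\int_T\partial G(H(\hat x),t)\,\hat\mu(dt)+N_{X_0}(\hat x),\tag{4}$$
$$\int_T G(H(\hat x),t)\,\hat\mu(dt)=0.\tag{5}$$

Here $N_{X_0}$ is the normal cone of convex analysis. Our aim is to remove differentiability from this theorem while retaining an exact condition for a single multiplier.

The question is natural in models with stochastic dominance constraints (Dentcheva and Ruszczyński, 2003), where $H(x)$ is a random outcome. Outcomes involving positive parts, recourse costs or solutions of variational inequalities are often neither differentiable nor concave. Nonsmooth outcomes in convex models are analyzed by Dentcheva and Ruszczyński (2025).

For finitely many Lipschitz constraints, multiplier rules are classical; see Clarke (1983) and, for the Michel–Penot subdifferential, Ioffe (1993). For infinite dimensional $\mathscr Y$, the closest results known to us assume that $H$ is compactly Lipschitzian in the sense of Thibault (1980), or has a variant of this property (Jourani and Thibault, 1993; Glover and Craven, 1994; Mordukhovich, 2006, Section 3.1.3). Such assumptions require the quotients

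$$\frac{H(x_k+\tau_kd)-H(x_k)}{\tau_k}\tag{6}$$

to have norm convergent subsequences for *all* sequences $x_k\to\hat x$ and $\tau_k\downarrow0$. Even the mapping $x\mapsto|x|$ in $\mathscr L_2(0,1)$ violates this. Other approaches to Lipschitz semi-infinite problems use limiting constructions that need not correspond to a single multiplier, or impose continuity assumptions on subdifferentials (see Zheng and Yang, 2007; Mordukhovich and Nghia, 2014).

Our main result, Theorem 2, needs compactness in (6) only for $x_k=\hat x$ and one sequence $\tau_k$, provided that $\mathscr X$ or $\mathscr Y^*$ is separable. It also covers Gâteaux differentiable and compactly Lipschitzian mappings in arbitrary Banach spaces, and so it contains (4)–(5). Theorem 3 treats dominance constraints under uniform integrability of (6).

The cited results on compactly Lipschitzian mappings use approximate or limiting subdifferentials, which are not comparable with that of Michel and Penot. All are contained in Clarke's subdifferential. To our knowledge, Theorems 2 and 3 are new even with Clarke's subdifferential in their conclusions.

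The obstacle is that, under our assumptions, stationarity is not preserved by weak\* limits of multipliers. We therefore replace the usual passage to the limit by a fixed point argument.

## 2. Optimality conditions. The conic case

We first consider the minimization of $\max_{m\in M}\ell(d,m)$ over a cone. Later, $\ell$ will be a limit of difference quotients of a Lagrangian, and $M$ a set of candidate multipliers. No convexity in $d$ is assumed.

The following lemma is a version of the partition of unity argument of Browder (1968).

**Lemma 1** *Let $\Pi$ be a nonempty convex polytope and $M$ a convex subset of a locally convex space. Suppose that $\ell:\Pi\times M\to\mathbb R$ is continuous in the first argument and concave in the second, and that $\sup_{m\in M}\ell(d,m)\ge0$ for all $d\in\Pi$. Then no continuous mapping $w:M\to\Pi$ satisfies $\ell(w(m),m)\le-1$ for all $m\in M$.*

*Proof.* Finitely many open sets $\{d:\ell(d,m_i)>-1\}$ cover $\Pi$. Take a subordinate partition of unity $\{\rho_i\}$ and put $m(d)=\sum_i\rho_i(d)m_i$. Concavity gives $\ell(d,m(d))>-1$ on $\Pi$. If $w$ is continuous, Brouwer's theorem yields a point $d=w(m(d))$. The inequality in question fails at $m(d)$. ■

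**Theorem 1** *Let $D$ be a convex cone containing $0$ in a normed space, and let $M$ be a nonempty compact convex subset of a Hausdorff locally convex space. Suppose that $\ell:D\times M\to\mathbb R$ is continuous, concave in the second argument, and satisfies*

$$\ell(0,\cdot)=0,\qquad \max_{m\in M}\ell(d,m)\ge0\quad\text{for all } d\in D.\tag{7}$$

*Then for every countable set $D_0\subset D$ there exists $\hat m\in M$ such that*

$$\sup_{w\in D,\ s>0}\frac{\ell(w+sd,\hat m)-\ell(w,\hat m)}{s}\ge0\quad\text{for all } d\in D_0.$$

*Proof.* Suppose the assertion is false. Arrange the positive integer multiples of the elements of $D_0$ in a sequence $d_1,d_2,\dots$. For every $m\in M$ there is then an index $j$ with

$$\ell(w+sd_j,m)-\ell(w,m)\le-2s\quad\text{for all } w\in D,\ s\ge0.\tag{8}$$

Define the polytopes $\Pi_0=\{0\}$ and $\Pi_j=\Pi_{j-1}+[0,1]d_j\subset D$, and the functions

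$$e_j(m)=\max_{w\in\Pi_{j-1},\ 0\le s\le1}\big[\ell(w+sd_j,m)-\ell(w,m)+2s\big].$$

Each $e_j$ is continuous, because the maximum is taken over a compact set. Moreover, (8) implies $e_j(m)=0$. Hence the open sets $\{m:e_j(m)<2^{-j-1}\}$ cover $M$. By compactness, those with $j\le J$ cover $M$ for some finite $J$. Put

$$\chi_j(m)=\min\big\{1,\max\{0,\,2-2^{j+1}e_j(m)\}\big\},\qquad w_j(m)=\sum_{i=1}^j\chi_i(m)d_i,$$

with $w_0=0$. The mappings $w_j:M\to\Pi_j$ are continuous. For every $m$, at least one of $\chi_1(m),\dots,\chi_J(m)$ equals $1$.

If $\chi_j(m)>0$, then $e_j(m)<2^{-j}$, and therefore

$$\ell(w_j(m),m)-\ell(w_{j-1}(m),m)\le2^{-j}-2\chi_j(m).$$

If $\chi_j(m)=0$, the left side vanishes and the inequality holds as well. Summation gives

$$\ell(w_J(m),m)\le\sum_{j=1}^J2^{-j}-2\sum_{j=1}^J\chi_j(m)\le-1\quad\text{for all } m\in M.$$

This contradicts Lemma 1. ■

The essential point is that step $j$ has to be controlled only on the polytope $\Pi_j$, which does not depend on $J$. A related stepwise construction occurs in the selection theorem of Uspenskij (1998).

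## 3. The Lipschitz case

For problem (1)–(3), we write

$$f=\varphi\circ F,\qquad \hat y=H(\hat x),\qquad \psi(y)=\max_{t\in T}G(y,t),$$
$$I_0=\{t\in T:G(\hat y,t)=0\},\qquad D=\{s(x-\hat x):x\in X_0,\ s\ge0\}.$$

The functions $\varphi$ and $\psi$ are convex and continuous, hence locally Lipschitz. Let $\varkappa$ be a Lipschitz constant of $f$ and $H$ near $\hat x$.

We denote by $\mathscr M_+(T)$ the set of finite nonnegative regular Borel measures on $T$, and put

$$G_\mu(y)=\int_TG(y,t)\,\mu(dt).$$

For separable $\mathscr Y$, we have $\partial G_\mu(y)=\int_T\partial G(y,t)\,\mu(dt)$ (Castaing and Valadier, 1977, Theorem VII-16).

For a function $g$ that is Lipschitz near $\hat x$, the derivative and subdifferential of Michel and Penot (1984) are

$$g^\diamond(\hat x;d)=\sup_{w\in\mathscr X}\limsup_{\tau\downarrow0}\frac{g(\hat x+\tau w+\tau d)-g(\hat x+\tau w)}{\tau},$$
$$\partial^\diamond g(\hat x)=\{x^*\in\mathscr X^*:\langle x^*,d\rangle\le g^\diamond(\hat x;d)\text{ for all } d\}.$$

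The function $g^\diamond(\hat x;\cdot)$ is sublinear and continuous. It equals the ordinary directional derivative whenever the latter exists and is convex in $d$. By the sum rule of convex analysis,

$$0\in\partial^\diamond g(\hat x)+N_{X_0}(\hat x)\iff g^\diamond(\hat x;d)\ge0\text{ for all } d\in D.\tag{9}$$

If $\tau_k\downarrow0$ and the limit $\bar g(d)=\lim_k[g(\hat x+\tau_kd)-g(\hat x)]/\tau_k$ exists on a subspace $V$, the definition gives

$$\bar g(w+sd)-\bar g(w)\le s\,g^\diamond(\hat x;d),\qquad w,d\in V,\ s\ge0.\tag{10}$$

**Definition 1** *The mapping $H$ has* compact quotients *at $\hat x$ if there is a sequence $\tau_k\downarrow0$ such that, for every $d\in\mathscr X$, the sequence $[H(\hat x+\tau_kd)-H(\hat x)]/\tau_k$ is relatively norm compact.*

Every mapping that is directionally differentiable at $\hat x$ has this property.

**Definition 2** *The* constraint qualification condition *holds at $\hat x$ if either $\psi(\hat y)<0$, or for every $y^*\in\partial\psi(\hat y)$ there is $x_S\in X_0$ with $\langle y^*,H\rangle^\diamond(\hat x;x_S-\hat x)<0$. The problem is* calm *at $\hat x$ if, for some $c\ge0$, the point $\hat x$ is a local minimum of $f+c\max(0,\psi\circ H)$ on $X_0$.*

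For the relation between calmness and exact penalization, see Burke (1991). Measures enter our conditions through the following standard fact.

**Lemma 2** *If $\psi(\hat y)=0$ and $z^*\in\partial\psi(\hat y)$, then there is a probability measure $\nu\in\mathscr M_+(T)$ with $G_\nu(\hat y)=0$ and $z^*\in\partial G_\nu(\hat y)$.*

*Proof.* Consider the functions in $\mathscr C(T)$ that majorize $G(y,\cdot)-\langle z^*,y-\hat y\rangle$ for some $y\in\mathscr Y$. They form a convex set, and each has a nonnegative maximum. Separating this set from the open cone of negative functions, we obtain a probability measure $\nu$ such that $G_\nu(y)\ge\langle z^*,y-\hat y\rangle$ for all $y$. Since $G_\nu(\hat y)\le0$, both assertions follow. ■

We can now state the main result.

**Theorem 2** *Let $\hat x$ be a local minimum of (1)–(3), and let $H$ have compact quotients at $\hat x$. Assume one of the following conditions:*

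*(a) $\mathscr X$ is separable;*

*(b) $\partial\psi(\hat y)$ is norm separable, as is the case when $\mathscr Y^*$ is separable;*

*(c) for every $d\in\mathscr X$ there is a norm compact set $C_d\subset\mathscr Y$ such that, for all $w\in\mathscr X$,*

$$\lim_{\tau\downarrow0}\operatorname{dist}\Big(\frac{H(\hat x+\tau w+\tau d)-H(\hat x+\tau w)}{\tau},\,C_d\Big)=0.$$

*Then there exist $\alpha\ge0$ and $\hat\mu\in\mathscr M_+(T)$, not both zero, and $y^*\in\partial G_{\hat\mu}(\hat y)$ such that (5) holds and*

$$0\in\partial^\diamond\big[\alpha\,\varphi\circ F+\langle y^*,H\rangle\big](\hat x)+N_{X_0}(\hat x).\tag{11}$$

*If the constraint qualification condition holds at $\hat x$, or the problem is calm at $\hat x$, we may take $\alpha=1$.*

*Proof.* If $\psi(\hat y)<0$, then $\hat x$ is a local minimum of $f$ on $X_0$, and (9) gives the assertion with $\alpha=1$, $\hat\mu=0$. Assume that $\psi(\hat y)=0$. Define

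$$M=\{(\alpha,(1-\alpha)z^*):0\le\alpha\le1,\ z^*\in\partial\psi(\hat y)\}.\tag{12}$$

If the problem is calm with constant $c$, use instead

$$M=\{(1,\beta z^*):0\le\beta\le c,\ z^*\in\partial\psi(\hat y)\}.\tag{13}$$

Both sets are convex, bounded and weak\* compact in $\mathbb R\times\mathscr Y^*$. For $m=(\alpha,y^*)\in M$, put $L_m=\alpha f+\langle y^*,H\rangle$. We claim that some $m\in M$ satisfies (11).

Suppose not. By (9), the sets

$$O_d=\{m\in M:L_m^\diamond(\hat x;d)<0\},\qquad d\in D,$$

cover $M$. We first find a countable set $D_0\subset D$ whose sets $O_d$ still cover $M$.

In case (a), any countable dense subset of $D$ will do, because $L_m^\diamond(\hat x;\cdot)$ is continuous. In case (b), we use the estimate

$$|L_{m_1}^\diamond(\hat x;d)-L_{m_2}^\diamond(\hat x;d)|\le\varkappa\|d\|\big(|\alpha_1-\alpha_2|+\|y_1^*-y_2^*\|\big).$$

It shows that the sets $O_d$ are norm open in the norm separable set $M$, so a countable subcover exists. In case (c), the same difference is at most

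$$\varkappa\|d\|\,|\alpha_1-\alpha_2|+\max_{y\in C_d}|\langle y_1^*-y_2^*,y\rangle|.$$

Bounded weak\* convergent nets converge uniformly on norm compact sets. Hence each $O_d$ is weak\* open in $M$, and a finite subcover exists.

Let $V$ be the linear span of $D_0$. With $\tau_k$ from Definition 1, consider

$$f_k(d)=\frac{f(\hat x+\tau_kd)-f(\hat x)}{\tau_k},\qquad H_k(d)=\frac{H(\hat x+\tau_kd)-\hat y}{\tau_k}.$$

By diagonal selection, we may assume that these converge on a countable dense subset of $V$. On every bounded set they are $\varkappa$-Lipschitz for large $k$. Consequently, they converge on all of $V$ to $\varkappa$-Lipschitz mappings $\bar f$ and $\bar H$. The function

$$\ell(d,m)=\alpha\bar f(d)+\langle y^*,\bar H(d)\rangle$$

is affine in $m$, vanishes at $d=0$, and is jointly continuous on $V\times M$ when $M$ carries the weak\* topology.

Let $d\in D\cap V$. Then $\hat x+\tau_kd\in X_0$ for large $k$. Since $\psi$ is convex and locally Lipschitz,

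$$\frac{\psi(H(\hat x+\tau_kd))}{\tau_k}\longrightarrow\psi'(\hat y;\bar H(d))=\max_{z^*\in\partial\psi(\hat y)}\langle z^*,\bar H(d)\rangle.$$

Local optimality implies $\max\{\bar f(d),\psi'(\hat y;\bar H(d))\}\ge0$. Calmness implies $\bar f(d)+c\max\{0,\psi'(\hat y;\bar H(d))\}\ge0$. These are precisely the inequalities in (7) for the sets (12) and (13), respectively.

Apply Theorem 1 on the cone $D\cap V$. In view of (10), it provides $\hat m\in M$ with $L_{\hat m}^\diamond(\hat x;d)\ge0$ for all $d\in D_0$. This contradicts the choice of $D_0$ and proves the claim.

The element of $M$ satisfying (11) has the form $(\alpha,\beta z^*)$, with $z^*\in\partial\psi(\hat y)$ and $\alpha+\beta\ge1$. We set $\hat\mu=\beta\nu$, where $\nu$ is given by Lemma 2. In the calm case, $\alpha=1$. In the case of (12), the constraint qualification condition and (9) exclude $\alpha=0$, and we divide by $\alpha$. ■

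**Corollary 1** *Let $\mathscr Y$ be separable, and let $F$ and $H$ be Lipschitz near a local minimum $\hat x$ and Gâteaux differentiable at $\hat x$. Suppose that for some $x_S\in X_0$ and $\delta>0$,*

$$\langle\lambda,H'(\hat x)(x_S-\hat x)\rangle\le-\delta\quad\text{for all }\lambda\in\partial G(\hat y,t),\ t\in I_0.\tag{14}$$

*Then (4)–(5) hold for some $\hat\mu\in\mathscr M_+(T)$.*

*Proof.* The mapping $H$ has compact quotients and satisfies (c) with $C_d=\{H'(\hat x)d\}$. Put $h=H'(\hat x)(x_S-\hat x)$. If $\psi(\hat y)=0$ and $z^*\in\partial\psi(\hat y)$, the measure $\nu$ of Lemma 2 is concentrated on $I_0$. Monotone convergence of difference quotients gives

$$\langle z^*,h\rangle\le G_\nu'(\hat y;h)=\int_T\max_{\lambda\in\partial G(\hat y,t)}\langle\lambda,h\rangle\,\nu(dt)\le-\delta.\tag{15}$$

Thus the constraint qualification condition holds, and (11) is true with $\alpha=1$. The function in (11) has the convex directional derivative

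$$d\mapsto\varphi'(F(\hat x);F'(\hat x)d)+\langle y^*,H'(\hat x)d\rangle.$$

Its Michel–Penot subdifferential is therefore $[F'(\hat x)]^*\partial\varphi(F(\hat x))+[H'(\hat x)]^*y^*$. The integral formula for $\partial G_{\hat\mu}$ now yields (4). ■

Condition (14) is the differential constraint qualification of Dentcheva and Ruszczyński (2007), so Corollary 1 includes their Theorem 4. The next example lies outside the compactly Lipschitzian theory.

**Example 1** Let $\mathscr X=\mathscr Y=X_0=\mathscr L_2(0,1)$, $H(x)=|x|$ and $\hat x=0$. The mapping $H$ is Lipschitz and positively homogeneous. It thus has compact quotients, and condition (a) holds.

Let $r_k$ be the Rademacher functions. For $x_k=r_k/k$, $\tau_k=1/k$ and $d\equiv1$, the quotient (6) equals $r_k$, which has no norm convergent subsequence. Furthermore,

$$\langle y^*,H\rangle^\diamond(0;d)=\sup_w\int_0^1y^*\,(|w+d|-|w|)=\int_0^1|y^*|\,|d|,$$

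the supremum being attained at $w=-d\,\mathbb 1_{\{y^*<0\}}$. For $f(x)=\int_0^1x$ and $\alpha=1$, inclusion (11) therefore means that $|y^*|\ge1$ almost everywhere. Every $r_k$ satisfies this inequality, but the weak limit $0$ does not.

We do not know whether conditions (a)–(c) can be omitted from Theorem 2. The assumption of compact quotients cannot, as Example 2 will show.

## 4. Application to stochastic dominance constraints

Let $\mathscr Y=\mathscr L_1(\Omega,\mathscr F,P)$ and $T=[a,b]$. For a benchmark $Y_0\in\mathscr Y$, put

$$G(Y,t)=\mathbb E(t-Y)_+-\mathbb E(t-Y_0)_+,\tag{16}$$

where $z_\pm=\max(0,\pm z)$. Constraint (2) then requires $H(x)$ to dominate $Y_0$ in the second order on $[a,b]$. We write $\hat Y=H(\hat x)$.

Following Dentcheva and Ruszczyński (2003), we associate with $\mu\in\mathscr M_+(T)$ the utility function

$$u_\mu(y)=-\int_T(t-y)_+\,\mu(dt),$$

and denote the set of these functions by $\mathscr U$. They are concave, nondecreasing, affine on $(-\infty,a]$ and zero on $[b,\infty)$. We have $G_\mu(Y)=\mathbb Eu_\mu(Y_0)-\mathbb Eu_\mu(Y)$.

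In this setting, norm compactness of the quotients can be relaxed to uniform integrability. We begin with an expansion of $G$.

**Lemma 3** *Let $\tau_k\downarrow0$ and let $\{Z_k\}$ be uniformly integrable, with $(Z_k)_+\to A$ and $(Z_k)_-\to B$ weakly in $\mathscr L_1$. If $t_k\to t$ in $T$, then*

$$\limsup_{k\to\infty}\frac{G(\hat Y+\tau_kZ_k,t_k)-G(\hat Y,t_k)}{\tau_k}\le\mathbb E\big[B\,\mathbb 1_{\{\hat Y\le t\}}-A\,\mathbb 1_{\{\hat Y<t\}}\big].$$

*If $t_k=t$ for all $k$, the quotient converges to the right side.*

*Proof.* The quotient equals $-\mathbb E[Z_k\pi_k]$, where

$$\pi_k=\int_0^1\mathbb 1_{\{\hat Y+s\tau_kZ_k<t_k\}}\,ds\in[0,1].$$

Since $\tau_kZ_k\to0$ in probability, $\pi_k$ converges in probability to $1$ on $\{\hat Y<t\}$ and to $0$ on $\{\hat Y>t\}$. By uniform integrability, the contribution of these two events tends to $\mathbb E[(B-A)\mathbb 1_{\{\hat Y<t\}}]$. On $\{\hat Y=t\}$ we have $-Z_k\pi_k\le(Z_k)_-$, with equality if $t_k=t$. ■

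**Theorem 3** *Let $\hat x$ be a local minimum of (1)–(3), with $G$ given by (16). Assume one of the following conditions:*

*(i) the sequence (6) is uniformly integrable for all $d\in\mathscr X$, $x_k\to\hat x$ and $\tau_k\downarrow0$;*

*(ii) the sequence (6) with $x_k=\hat x$ is uniformly integrable for all $d\in\mathscr X$ and $\tau_k\downarrow0$, the space $\mathscr X$ is separable, and $P[\hat Y=t]=0$ for all $t\in I_0$.*

*Then there exist $\alpha\ge0$ and $\hat u\in\mathscr U$, not both zero, such that*

$$0\in\partial^\diamond\big[\alpha\,\varphi(F(\cdot))-\mathbb E\hat u(H(\cdot))\big](\hat x)+N_{X_0}(\hat x),\tag{17}$$
$$\mathbb E\hat u(H(\hat x))=\mathbb E\hat u(Y_0).\tag{18}$$

*We may take $\alpha=1$ if the problem is calm at $\hat x$, or if for every probability measure $\nu$ on $I_0$ there is $x_S\in X_0$ with $(G_\nu\circ H)^\diamond(\hat x;x_S-\hat x)<0$.*

*Proof.* As before, we may assume that $I_0\ne\emptyset$. Let

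$$M=\{(\alpha,\mu):\alpha\ge0,\ \mu\in\mathscr M_+(I_0),\ \alpha+\mu(I_0)=1\}.$$

In the calm case, use instead $M=\{(1,\mu):\mu\in\mathscr M_+(I_0),\ \mu(I_0)\le c\}$. In the weak\* topology, the convex set $M$ is compact and metrizable. We fix a metric and denote its open balls by $U(m,r)$.

For $m=(\alpha,\mu)$, put $L_m=\alpha f+G_\mu\circ H$. It suffices to find $m\in M$ with

$$L_m^\diamond(\hat x;d)\ge0\quad\text{for all } d\in D.\tag{19}$$

Indeed, $\hat u=u_\mu$ then satisfies (17)–(18), and either of the additional assumptions excludes $\alpha=0$.

*The limit problem.* Let $V\subset\mathscr X$ be a separable subspace. Take $\tau_k\downarrow0$, and define $f_k$ and $H_k$ as in the proof of Theorem 2. By the Dunford–Pettis theorem and diagonal selection, we may assume that

$$f_k(d)\to\bar f(d),\qquad (H_k(d))_+\to A(d),\qquad (H_k(d))_-\to B(d)$$

on a countable dense subset of $V$, the last two limits being weak in $\mathscr L_1$. The common Lipschitz bound extends this convergence to all $d\in V$. The limit mappings are Lipschitz and vanish at $0$, and $A(d),B(d)\ge0$.

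Introduce the random variables

$$p_m=\mu\{t:t\ge\hat Y\},\qquad q_m=\mu\{t:t>\hat Y\},$$

which are the left and right derivatives of $u_\mu$ at $\hat Y$. Lemma 3, dominated convergence and Fubini's theorem show that $[L_m(\hat x+\tau_kd)-L_m(\hat x)]/\tau_k$ converges to

$$\ell(d,m)=\alpha\bar f(d)+\mathbb E[p_mB(d)-q_mA(d)]=\alpha\bar f(d)+\int_{I_0}\gamma(d,t)\,\mu(dt),$$

where $\gamma(d,t)=\mathbb E[B(d)\mathbb 1_{\{\hat Y\le t\}}-A(d)\mathbb 1_{\{\hat Y<t\}}]$.

Let $t_k$ maximize $G(H(\hat x+\tau_kd),\cdot)$. All cluster points of $\{t_k\}$ belong to $I_0$, and $G(\hat Y,t_k)\le0$. Applying Lemma 3 along subsequences, we get

$$\limsup_{k\to\infty}\frac{\psi(H(\hat x+\tau_kd))}{\tau_k}\le\sup_{t\in I_0}\gamma(d,t).$$

Local optimality, or calmness, now yields

$$\sup_{m\in M}\ell(d,m)\ge0\quad\text{for all } d\in D\cap V.\tag{20}$$

*Case (ii).* Take $V=\mathscr X$. The function $\gamma$ is continuous in $t\in I_0$, and it is Lipschitz in $d$ uniformly in $t$. Hence $\ell$ is jointly continuous. Theorem 1, with $D_0$ dense in $D$, and inequality (10) give (19).

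*Case (i).* Atoms of $\hat Y$ may make $\ell$ discontinuous in $m$, so Theorem 1 does not apply. We construct the mapping excluded by Lemma 1 in another way.

Suppose that (19) fails for every $m\in M$, and choose $d_m\in D$ with $L_m^\diamond(\hat x;d_m)\le-2$. Define

$$\zeta_{m,r}=\Big(\sup_{m'\in U(m,r)}p_{m'}-p_m\Big)+\Big(q_m-\inf_{m'\in U(m,r)}q_{m'}\Big).$$

The supremum and infimum are monotone functions of $\hat Y$, and thus measurable. The measure of a closed set is weak\* upper semicontinuous, and that of an open set is lower semicontinuous. Therefore the uniformly bounded variables $\zeta_{m,r}$ decrease pointwise to $0$ as $r\downarrow0$. It follows that

$$\lim_{r\downarrow0}\ \limsup_{x\to\hat x,\ \tau\downarrow0}\mathbb E\Big[\zeta_{m,r}\frac{|H(x+\tau d_m)-H(x)|}{\tau}\Big]=0.$$

Otherwise, the expectation would stay bounded away from zero along some sequences $r_k\downarrow0$, $x_k\to\hat x$, $\tau_k\downarrow0$, contrary to (i).

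We can thus choose $r_m>0$ such that

$$\limsup_{x\to\hat x,\ \tau\downarrow0}\mathbb E\Big[\zeta_{m,2r_m}\frac{|H(x+\tau d_m)-H(x)|}{\tau}\Big]\le\frac12,\tag{21}$$
$$\varkappa\|d_m\|\,|\alpha'-\alpha|\le\frac12\quad\text{for all }(\alpha',\mu')\in U(m,2r_m).\tag{22}$$

Cover $M$ by finitely many balls $U(m_j,r_j)$, where $m_j=(\alpha_j,\mu_j)$ and $r_j=r_{m_j}$. Number them so that

$$r_1\ge r_2\ge\dots\ge r_J.$$

Write $d_j=d_{m_j}$, and construct the limit problem on $V=\operatorname{span}\{d_1,\dots,d_J\}$. Take a partition of unity $\{\chi_j\}$ subordinate to the cover, and put $w_j(m)=\sum_{i\le j}\chi_i(m)d_i$.

Fix $m=(\alpha,\mu)\in M$ and let $I=\{j:\chi_j(m)>0\}$. For $j\in I$, define

$$S_j=\{m\}\cup\{m_i:i\in I,\ i\ge j\},$$
$$\ell_j(d)=\alpha\bar f(d)+\mathbb E\Big[B(d)\max_{m'\in S_j}p_{m'}-A(d)\min_{m'\in S_j}q_{m'}\Big].$$

The sets $S_j$ decrease with $j$ and contain $m$. Since $A$ and $B$ are nonnegative,

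$$\ell_j\ge\ell_i\ge\ell(\cdot,m)\quad\text{for } i,j\in I,\ j\le i.\tag{23}$$

For such $i$ and $j$, the distance from $m_i$ to $m_j$ is less than $r_i+r_j\le2r_j$. Hence $m_j\in S_j\subset U(m_j,2r_j)$, and

$$\ell_j(d)=\ell(d,m_j)+(\alpha-\alpha_j)\bar f(d)+\mathbb E[\zeta'B(d)+\zeta''A(d)],$$

where $\zeta',\zeta''\ge0$ do not depend on $d$ and satisfy $\zeta'+\zeta''\le\zeta_{m_j,2r_j}$.

Consider the increments of these three terms from $w\in V$ to $w+sd_j$, with $s>0$. The first is at most $-2s$, by (10). The second is at most $s/2$, by (22). By weak convergence, the third is at most

$$\limsup_{k\to\infty}\mathbb E\big[\zeta_{m_j,2r_j}\,|H_k(w+sd_j)-H_k(w)|\big],$$

which does not exceed $s/2$, by (21) with $x=\hat x+\tau_kw$ and $\tau=s\tau_k$. Consequently,

$$\ell_j(w+sd_j)\le\ell_j(w)-s.\tag{24}$$

Starting from $0$ and passing through $I$ in increasing order, we deduce from (23) and (24) that

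$$\ell_j(w_j(m))\le-\sum_{i\le j}\chi_i(m),\qquad j\in I.$$

Taking the last index in $I$ and using (23) once more, we obtain $\ell(w_J(m),m)\le-1$.

The point $m$ was arbitrary, and $w_J$ maps $M$ continuously into $\operatorname{conv}\{d_1,\dots,d_J\}\subset D\cap V$. In view of (20), this contradicts Lemma 1. ■

Condition (i) places no restriction on $\mathscr X$ or on the distribution of $\hat Y$. It holds for each of the following locally Lipschitz mappings $H$, and for their linear combinations:

- Continuously Fréchet differentiable mappings, since (6) then converges in $\mathscr L_1$.
- Mappings that are locally Lipschitz in the norm of $\mathscr L_p$ for some $p>1$.
- Mappings satisfying $|H(x)-H(x')|\le\xi\|x-x'\|$ almost surely for $x,x'$ near $\hat x$, with $\xi\in\mathscr L_1$.
- Mappings that are concave in the almost sure order. For a small fixed $\sigma>0$, the quotient (6) eventually lies between $[H(x_k+\sigma d)-H(x_k)]/\sigma$ and $[H(x_k)-H(x_k-\sigma d)]/\sigma$, and both bounds converge in $\mathscr L_1$.

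For continuously differentiable $F$ and $H$, the estimate (15) shows that (14) permits $\alpha=1$. The subdifferential in (17) is then $[F'(\hat x)]^*\partial\varphi(F(\hat x))+[H'(\hat x)]^*\partial G_\mu(\hat Y)$, where $\hat u=u_\mu$. Thus Theorem 3 includes the conditions of Dentcheva and Ruszczyński (2007, Theorem 5).

Finally, we show that the restriction $p>1$ above is sharp.

**Example 2** Let $\Omega=(-\frac12,\frac12)$ with Lebesgue measure, $Y_0(\omega)=\omega$, $T=[0,\frac12]$, $\mathscr X=\mathbb R$, $X_0=[0,\frac1{100}]$ and $f(x)=-x$. With $\sigma=\sqrt{2x_+}$, define

$$W(x)=\sigma\big(\mathbb 1_{(2\sigma,3\sigma)}-\mathbb 1_{(\sigma,2\sigma)}\big),\qquad H(x)=Y_0+4x\,\mathbb 1_{(-1/2,-1/4)}+W(x).$$

The mapping $H$ is Lipschitz into $\mathscr L_1$, because

$$\|W(x)-W(x')\|_1\le8(\sigma+\sigma')|\sigma-\sigma'|\le16|x-x'|.$$

For $x\in X_0$ we have $G(H(x),2\sigma)=-x+\sigma^2=x$. Hence $\hat x=0$ is the only feasible point, and the problem is calm there with $c=1$.

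Take any $\mu\in\mathscr M_+(T)$, and let $\theta$ be the right derivative of $u=u_\mu$ at $0$. Since $\mathbb EW(x)=0$ for $x$ near $0$,

$$\mathbb Eu(H(x))=\mu(T)x+\mathbb Ev(Y_0+W(x))+\text{const},\qquad v(y)=u(y)-\theta y.$$

Let $|x|,|x'|\le\varepsilon$. Wherever $W(x)\ne W(x')$, both $Y_0+W(x)$ and $Y_0+W(x')$ lie in $(0,4\sqrt{2\varepsilon})$. The Lipschitz constant of $v$ on this interval tends to $0$ with $\varepsilon$. Therefore $\alpha f-\mathbb Eu(H(\cdot))$ is strictly differentiable at $0$, with derivative $-\alpha-\mu(T)$.

As $Y_0$ has no atoms, the only element of $\partial G_\mu(Y_0)$ is $y^*=-u'(Y_0)$. The same estimate, applied to $\mathbb E[v'(Y_0)W(x)]$, shows that $\alpha f+\langle y^*,H\rangle$ also has the strict derivative $-\alpha-\mu(T)$ at $0$.

Since $N_{X_0}(0)=(-\infty,0]$, each of (11) and (17) forces $\alpha=0$ and $\mu=0$, even with Clarke's subdifferential. Thus neither the compact quotients in Theorem 2 nor the uniform integrability in Theorem 3 can be omitted.
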